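# On the scope and speed of cycle detection for navigational reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ameloot and Van den Bussche proved that their cycle-detection algorithm learns every reducible navigation task. They asked which other tasks it learns, and how long learning takes. We characterize the learnable tasks by a condition on the task graph, and we show that deciding learnability is coNP-complete. For tasks with $n$ states, $k$ actions and transition probabilities at least $p$, the worst-case expected convergence time on learnable tasks is $(k/p)^{n^2/2\pm O(n\log n)}$ trials. On reducible tasks it is at most $(k/p)^{2n}$, and the worst-case expected number of trials containing a cycle is $(k^2/p)^n$, up to a factor independent of $n$.

## 1 Introduction

In navigational reinforcement learning, an agent repeatedly travels from a start state to a reward, using actions whose outcomes it cannot fully control. Ameloot and Van den Bussche (2015) studied a very simple learner for this setting, the *cycle-detection algorithm*. The agent stores one action per state. It uses that action on its first visit to the state in a trial, and it draws and stores a fresh action on every later visit.

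Their main theorem (Theorem 4.1 there) says that all fair runs converge if the task is *reducible*, meaning that from every state the agent can force a reward in boundedly many steps. This hypothesis is not necessary, and the theorem gives no time bound. Both an exact characterization and a time bound are posed as open problems in their article. We solve both, for the unmodified algorithm.

Our starting point is that each policy *freezes* some states: their actions can never change again, whatever happens later. The frozen states can be computed from the task graph. We prove that a task is learnable exactly when it has no dead end and no policy leads through frozen states to a non-reducible state (Theorem 4.5). Deciding this is coNP-complete (Theorem 4.9). So, unless P = NP, no polynomial-time test, such as the test for reducibility, can capture learnability.

We then let the choices be random. The table gives worst-case expectations for tasks with $n$ states, $k\ge2$ actions, and probabilities at least $p$, where $p\le 1/2$.

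| Tasks | Trials containing a cycle | Trials until convergence |
|---|---|---|
| reducible | $(k^2/p)^{n\pm O(1)}$ | between $(k^2/p)^{n-O(1)}$ and $(k/p)^{2n}$ |
| learnable | $(k/p)^{n^2/2\pm O(n\log n)}$ | $(k/p)^{n^2/2\pm O(n\log n)}$ |

All constants in the exponents are absolute. Thus reducibility is not needed for convergence, but it lowers the exponent of the convergence time from quadratic to linear.

**Outline.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 proves the characterization, its complexity, and the upper bounds. Section 5 gives two families of examples that establish the lower bounds. Section 6 lists remaining questions.

## 2 Related Work

The closest work is that of Ameloot and Van den Bussche (2015). Besides their main theorem, they give two necessary conditions for learnability: reachable states must have a path to a goal, and start states must be reducible. They show that these conditions are not sufficient, and they suggest adding escape routes out of the non-reducible states. Remark 4.7 and Example 4.8 below examine this suggestion. They study convergence time only by simulation. We know of no later characterization or time bound for this algorithm.

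Their convergence proof turns a revisit of one state into a revisit of a state closer to reward. We reuse that idea in Theorem 4.11, where our contribution is to count how often the step succeeds. The characterization rests on a different argument.

Later work in this framework concerns other algorithms. Ameloot and Van den Bussche (2016) show that the value-based rule Value-Ramp eventually avoids rewardless cycles. Their sufficient condition allows non-reducible states that have escape routes to the start states. Ameloot (2016) studies a learner that receives aversive signals and may restart the task.

Reducible states are those that admit a *strong plan* in the sense of Cimatti et al. (2003). It is well known that undirected exploration can take exponential time (Whitehead, 1991; Koenig and Simmons, 1996). Our examples build on the reset state spaces from that literature and on the chain tasks of Ameloot and Van den Bussche (2015). The lower bound in Section 5.2 uses the standard method of drift analysis (Hajek, 1982). Our hardness proof starts from the disjoint-paths theorem of Fortune, Hopcroft and Wyllie (1980).

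## 3 Navigational Reinforcement Learning

Sections 3.1 to 3.3 restate the model of Ameloot and Van den Bussche (2015). Section 3.4 adds probabilities.

Paths may have length zero and may repeat vertices. Cycles have positive length and include self-loops. A *component* is a strongly connected component, and it is *bottom* if no edge leaves it.

### 3.1 Tasks and Reducibility

A *task* $T=(Q,Q_0,A,\mathit{rewards},\delta)$ has finite sets $Q$ of states and $A$ of actions, a nonempty set $Q_0\subseteq Q$ of start states, a nonempty set $\mathit{rewards}\subseteq Q\times A$, and nonempty successor sets $\delta(q,a)\subseteq Q$. We write $n=|Q|$ and $k=|A|$. A *goal* is a state that has a rewarding action. Since reward ends a trial, we put

$$
\mathit{next}(q,a)=\begin{cases}\emptyset&\text{if }(q,a)\in\mathit{rewards},\\ \delta(q,a)&\text{otherwise.}\end{cases}
$$

In examples we leave $\delta$ unspecified on rewarding pairs.

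The *task graph* $G$ has an edge $q\to r$ whenever $r\in\mathit{next}(q,a)$ for some $a$. A *dead end* is a state that is reachable from $Q_0$ in $G$ but has no path to a goal.

Let $L_0=\emptyset$ and $L_i=\{q\mid \mathit{next}(q,a)\subseteq L_{i-1}\text{ for some }a\}$. These *layers* increase, and $L_1$ is the set of goals. A state is *reducible* if it lies in some layer, and its *rank* is the index of the first such layer. For each reducible state $q$ we fix a *descending action* $a_q$, for which all states in $\mathit{next}(q,a_q)$ have smaller rank than $q$.

The remaining states are called *unstable* and form the set $U$. The task is *reducible* if $U=\emptyset$. The definition of the layers gives

$$
\mathit{next}(u,a)\cap U\ne\emptyset\qquad\text{for all }u\in U,\ a\in A. \tag{3.1}
$$

### 3.2 Cycle-detection Algorithm

A *configuration* $(q,\pi,w)$ consists of a current state $q$, a *policy* $\pi:Q\to A$, and a *working memory* $w\subseteq Q$. It is *branching* if $q\in w$.

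A *transition* from $(q,\pi,w)$ chooses an action $a$ and a state $r\in\delta(q,a)$, and leads to $(r,\pi[q\mapsto a],w\cup\{q\})$. If the configuration is not branching, then $a$ must be $\pi(q)$. If it is branching, then $a$ is arbitrary, and we call the transition a *revisit* of $q$. The transition is *rewarding* if $(q,a)\in\mathit{rewards}$.

A *chain* is a sequence of consecutive transitions. A *trial* is a chain that starts in a configuration $(s,\pi,\emptyset)$ with $s\in Q_0$, and continues until its first rewarding transition, or forever if there is none.

A *run* is a sequence of trials. The first trial has an arbitrary policy, and each later trial inherits the policy with which its predecessor ended. A run either ends with an infinite trial or has infinitely many finite trials. In the latter case, every start state must begin infinitely many trials.

### 3.3 Convergence and Fairness

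A run *converges* if all its trials are finite and it contains only finitely many revisits. A run is *fair* if, whenever a configuration is the source of infinitely many transitions, every possible transition from it occurs infinitely often. Any finite beginning of a run extends to a fair run, by rotating through the start states and through the options of each configuration. A task is *learnable under fairness*, or here simply *learnable*, if all its fair runs converge.

Induction along a chain gives the following form of fairness.

**(F)** Suppose that $c$ is the source of infinitely many transitions in a fair run, and that a reward-free chain leads from $c$ to $c'$. Then every possible transition from $c'$ occurs infinitely often.

Let $G_\pi$ be the subgraph of $G$ with the edges $q\to r$ for $r\in\mathit{next}(q,\pi(q))$. We call $\pi$ *acyclic* if no cycle is reachable from $Q_0$ in $G_\pi$. Until its first revisit or reward, a trial with initial policy $\pi$ follows $G_\pi$. So once a trial starts with an acyclic policy, there are no further revisits.

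### 3.4 Random Runs

For the quantitative results we assume $k\ge2$ and fix $0<p\le1/2$. A *$p$-task* is a task with a probability distribution on $Q_0$ and on each set $\delta(q,a)$, such that every element has probability at least $p$.

A *random run* draws start states and successors from these distributions, and it draws the action of each revisit uniformly from $A$. All draws are independent. Put

$$
\gamma=p/k\le\tfrac14,\qquad \lambda=k^2/p=k/\gamma\ge 8 .
$$

Every possible transition from a configuration has probability at least $\gamma$. We study three quantities:

- $N$, the number of trials whose initial policy is not acyclic;
- $C$, the number of trials that contain a revisit;
- $R$, the total number of revisits.

Clearly $C\le N$ and $C\le R$. When $N$ and $R$ are finite, the convergence-trial index of Ameloot and Van den Bussche is $\max(N,1)$, and the first $N$ trials contain at most $nN+R$ transitions.

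We often use the following counting principle. Suppose that certain occasions in a run can be recognized from the past, and that each succeeds with conditional probability at least $\varepsilon$. Then the expected number of successes is at least $\varepsilon$ times the expected number of occasions. The same holds with "at most" in both places. This follows by summing over time, and it is valid for expectations in $[0,\infty]$.

## 4 Results

Section 4.1 determines what a single trial can change. Section 4.2 derives the characterization, and Section 4.3 its complexity. Section 4.4 bounds the convergence time.

### 4.1 Free and Frozen States

By going around a cycle of $G_\pi$, the agent gains access to all actions of the states on that cycle. These actions may create further cycles, which give access to further actions. The next definition describes the limit of this process.

**Definition 4.1.** For a policy $\pi$ and a set $X\subseteq Q$, let $G(\pi,X)$ consist of $G_\pi$ and all edges of $G$ whose source is in $X$. Let $\mathit{cyc}(\pi,X)$ be the set of states on cycles of $G(\pi,X)$. Put

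$$
X_0=\emptyset,\qquad X_{i+1}=\mathit{cyc}(\pi,X_i),\qquad \mathit{free}(\pi)=\bigcup_iX_i,\qquad H(\pi)=G(\pi,\mathit{free}(\pi)).
$$

The states in $\mathit{free}(\pi)$ are *free* for $\pi$, and the other states are *frozen*.

Since $\mathit{cyc}(\pi,X)$ is monotone in $X$, the sets $X_i$ increase and stabilize within $n$ steps. Monotonicity also gives two properties.

**(P1)** The free states are exactly the states on cycles of $H(\pi)$.

**(P2)** If $\mathit{cyc}(\pi,X)\subseteq X$, then $\mathit{free}(\pi)\subseteq X$.

We first show that frozen states keep their action and remain frozen.

**Lemma 4.2.** In a trial with initial policy $\pi$, every non-rewarding transition follows an edge of $H(\pi)$, and only states in $\mathit{free}(\pi)$ are revisited. If the trial ends with policy $\pi'$, then $\pi'$ agrees with $\pi$ outside $\mathit{free}(\pi)$, and $\mathit{free}(\pi')\subseteq\mathit{free}(\pi)$.

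*Proof.* We use induction along the trial. Consider a transition from a state $q$. If it is not a revisit, then it uses the action $\pi(q)$, whose edges are in $H(\pi)$. If it is a revisit, then the earlier transitions contain a path of positive length from $q$ to $q$ in $H(\pi)$. So $q$ is free by (P1), and all edges of $G$ from $q$ belong to $H(\pi)$.

Only revisits change the policy, so $\pi'$ agrees with $\pi$ outside $\mathit{free}(\pi)$. Hence $G(\pi',\mathit{free}(\pi))=H(\pi)$. The inclusion now follows from (P1) and (P2). ∎

Conversely, every free state that is reachable in $H(\pi)$ can be revisited, within a quadratic number of steps.

**Lemma 4.3.** Let $y\in\mathit{free}(\pi)$ be reachable in $H(\pi)$ from $s\in Q_0$. Then a reward-free chain of fewer than $n(n+3)/2$ transitions leads from $(s,\pi,\emptyset)$ to a branching configuration with current state $y$.

*Proof.* Call a path from $s$ in $G$ *admissible* if it uses an edge of $G_\pi$ whenever it leaves the first occurrence of a state. The admissible paths are exactly the state sequences of the reward-free chains from $(s,\pi,\emptyset)$. We need a short admissible path that ends in a repeated occurrence of $y$.

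**Part 1: Existence.** We show by induction on $i$ that if an admissible path ends in $q$, and $q\to r$ is an edge of $G(\pi,X_i)$, then the path has a proper admissible extension ending in $r$.

If the edge belongs to $G_\pi$, we append $r$. This covers $i=0$. Otherwise $q\in X_i$, so $q$ lies on a cycle of $G(\pi,X_{i-1})$. Applying the induction hypothesis to each edge of that cycle, we extend the path to a repeated occurrence of $q$. Then we may append $r$.

Now apply this statement along a path from $s$ to $y$ in $H(\pi)$, and then along a cycle through $y$.

**Part 2: Length.** Take a shortest admissible path that ends in a repeated occurrence of $y$. Cut it just before each first occurrence of a state. The $i$-th piece consists of one first occurrence, followed by repeated occurrences of the $i$ states seen so far.

Within a piece, the repeated occurrences are distinct states. Otherwise we could delete the segment between two equal ones. This would affect neither the first occurrences nor the edges leaving them, and the path would still end in a repeated occurrence of $y$. So the $i$-th piece has at most $i+1$ entries, and the whole path has at most $\sum_{i=1}^n(i+1)=n(n+3)/2$ entries. ∎

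A *frozen path* for $\pi$ is a path $q_0,\dots,q_m$ in $G_\pi$, with $m\ge0$, such that $q_0\in Q_0$ and $q_0,\dots,q_{m-1}$ are frozen. We call $\pi$ *trapped* if it has a frozen path that ends in $U$.

An *exit* of $H(\pi)$ is a pair $(y,a)$ such that $y$ lies on a cycle of $H(\pi)$, but no state of $\mathit{next}(y,a)$ has a path to $y$ in $H(\pi)$. This notion depends on $\pi$ only through the graph $H(\pi)$.

**Lemma 4.4.** Let $\pi$ be a policy.

(a) Suppose that a finite trial with initial policy $\pi$ applies $a$ at $y$, where $(y,a)$ is an exit of $H(\pi)$. Then it ends with a policy $\pi'$ such that $\mathit{free}(\pi')\subsetneq\mathit{free}(\pi)$.

(b) If $\pi$ is neither acyclic nor trapped, then $H(\pi)$ has an exit $(y,a)$ with $y$ reachable from $Q_0$ in $H(\pi)$.

*Proof.* **Property (a).** By Lemma 4.2, the trial makes no further transition from $y$ after applying $a$ there. So $\pi'(y)=a$. Let $X=\mathit{free}(\pi)\setminus\{y\}$. The graph $G(\pi',X)$ is a subgraph of $H(\pi)$, so its cycles lie within $\mathit{free}(\pi)$. They avoid $y$, because its edges from $y$ all lead into $\mathit{next}(y,a)$. By (P2), $\mathit{free}(\pi')\subseteq X$.

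**Property (b).** Take a path in $G_\pi$ from a start state to a cycle of $G_\pi$. The states on the cycle are free, so the path has a first free state $x$. The part of the path up to $x$ is a frozen path. Since $\pi$ is not trapped, $x$ is reducible.

Let $K$ be the component of $x$ in $H(\pi)$. All states of $K$ lie on cycles and are therefore free. Choose a reducible state $y\in K$ of least rank. The states in $\mathit{next}(y,a_y)$ have smaller rank, so they lie outside $K$. They are successors of $y$ in $H(\pi)$, so none of them has a path back to $y$ in $H(\pi)$. Thus $(y,a_y)$ is the required exit. ∎

### 4.2 Necessary and Sufficient Condition for Convergence

By the previous lemmas, the free set never grows, and it can be made to shrink until the policy is acyclic or trapped. This leads to the characterization.

**Theorem 4.5.** A task is learnable under fairness if and only if it has no dead end and no trapped policy.

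*Proof.* **Part 1: Sufficient condition.** Assume that there is no dead end and no trapped policy. Consider a fair run.

*Trials terminate.* Suppose that some trial is infinite, and let $I\ne\emptyset$ be the set of states that occur infinitely often in it. For each $q\in I$, some branching configuration with current state $q$ occurs infinitely often. By fairness, every transition from that configuration occurs infinitely often in this trial. Hence $q$ is not a goal, and all its successors in $G$ lie in $I$. So the states of $I$ are dead ends, a contradiction.

*Revisits cease.* Let $\pi_i$ be the initial policy of trial $i$. By Lemma 4.2, the set $\mathit{free}(\pi_i)$ is constant from some index $i_0$ on. The policies $\pi_i$ with $i\ge i_0$ agree outside this set, so they all have the same graph $H(\pi_i)=H$.

If $\pi_{i_0}$ is acyclic, the run converges. Otherwise, Lemma 4.4(b) gives an exit $(y,a)$ of $H$, with $y$ reachable in $H$ from a start state $s$. Infinitely many trials begin at $s$. Hence some configuration $(s,\pi,\emptyset)$ with $H(\pi)=H$ begins infinitely many trials. By Lemma 4.3 and (F), action $a$ is applied at $y$ infinitely often, and in particular in a trial after $i_0$. By Lemma 4.4(a), that trial shrinks the free set. This contradicts the choice of $i_0$.

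**Part 2: Necessary condition.** Dead ends were already excluded by Ameloot and Van den Bussche (2015, Proposition 4.6). If one exists, choose an initial policy that follows a simple path to it, let the first trial take this path, and extend to a fair run. The first trial never ends.

Now let $\pi$ be trapped, with a frozen path from $s\in Q_0$ to $u\in U$. Take a fair run with initial policy $\pi$, and suppose that it converges. From some trial on, the policy is then a fixed $\pi'$.

By repeated use of Lemma 4.2, the frozen path is also a path of $G_{\pi'}$. By (3.1), it can be prolonged indefinitely in $G_{\pi'}$. Following it until the first repeated state gives a reward-free chain from $(s,\pi',\emptyset)$ to a branching configuration. Since $(s,\pi',\emptyset)$ begins infinitely many trials, (F) yields infinitely many revisits, a contradiction. ∎

A reducible task has no dead end and has $U=\emptyset$, so the theorem of Ameloot and Van den Bussche is a special case. We also obtain a wider sufficient condition that can be checked in polynomial time.

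Let $G[U]$ be the subgraph of $G$ induced by $U$. For a bottom component $B$ of $G[U]$, let $\mathit{out}(B)$ be the set of states outside $B$ that receive an edge of $G$ from $B$. All these states are reducible.

**Corollary 4.6.** Suppose that, for every bottom component $B$ of $G[U]$, every path in $G$ from $Q_0$ to $B$ meets $\mathit{out}(B)$. Then the task is learnable.

*Proof.* Reducible states have a path to a goal. A reachable unstable state has a path to some bottom component $B$ of $G[U]$. This $B$ is reachable, so $\mathit{out}(B)\neq\emptyset$. Hence there is no dead end.

Suppose that $\pi$ has a frozen path ending in $u\in U$. Extend it inside $H(\pi)[U]$ to a bottom component $B$ of $H(\pi)[U]$. By (3.1), every state has a successor in $H(\pi)[U]$. So the states of $B$ lie on cycles and are free. They therefore have all their edges from $G$, and $B$ is also a bottom component of $G[U]$.

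By assumption, the extended path contains some $r\in\mathit{out}(B)$. Being reducible, $r$ occurs before the end of the frozen path, so it is frozen. But $H(\pi)$ contains a path from $r$ to $B$ and an edge from $B$ to $r$. So $r$ lies on a cycle of $H(\pi)$, contradicting (P1). ∎

**Remark 4.7.** A *border state* is a reducible state with an edge into $U$. Ameloot and Van den Bussche (2015, Section 4.3) suggested requiring that the unstable states reachable from a border state have a route back to it. This does suffice if the start states are reducible and the routes stay in $U$ until their last step. Indeed, the last reducible state on a path from $Q_0$ to $B$ then belongs to $\mathit{out}(B)$. The next example shows that routes through reducible states do not suffice.

**Example 4.8.** Let $Q=\{1,2,u,v\}$, $Q_0=\{1\}$, $A=\{a,b\}$ and $\mathit{rewards}=\{(1,b),(2,b)\}$. Let

$$
\delta(1,a)=\{u\},\quad \delta(2,a)=\{v\},\quad \delta(u,\cdot)=\{u,2\},\quad \delta(v,\cdot)=\{v,1\}.
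$$

The task graph is strongly connected, and $U=\{u,v\}$. If $\pi(1)=a$ and $\pi(2)=b$, then $\mathit{free}(\pi)=\{u,v\}$, and $1,u$ is a frozen path. So the task is not learnable. If we add state $1$ to $\delta(u,\cdot)$, the task remains non-reducible, but it becomes learnable by Corollary 4.6.

### 4.3 Deciding Learnability

Theorem 4.5 quantifies over all policies. The next result shows that this search is inherently hard.

**Theorem 4.9.** Deciding whether a task is learnable under fairness is coNP-complete. This holds even for tasks with two actions, one start state and one unstable state.

*Proof.* **Part 1: Membership.** Dead ends can be found in polynomial time. Given $\pi$, we can compute $U$ and $\mathit{free}(\pi)$ and test whether $\pi$ is trapped, all in polynomial time. By Theorem 4.5, non-learnability is in NP.

**Part 2: Hardness.** Fortune, Hopcroft and Wyllie (1980) proved that the following problem is NP-complete. Given a directed graph $\Gamma$ with distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

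Call the vertices other than $t_1,t_2$ *ordinary*. Delete the edges leaving $t_1$ and $t_2$, and add an edge from every ordinary vertex to $s_1$. Next, whenever a vertex $v$ has successors $z_1,\dots,z_d=s_1$ with $d>2$, replace its outgoing edges by a path $v=v_1\to\dots\to v_{d-1}\to z_d$ through new vertices, together with the edges $v_i\to z_i$ for $i<d$. These changes preserve the answer.

Now every ordinary vertex has one or two successors and a path to $s_1$. We may also assume that $s_1$ has a path to $t_1$, since otherwise we can substitute a fixed negative instance with these properties.

The task has the vertices of $\Gamma$ and one extra state $u$. The start state is $s_1$, and the actions are $a$ and $b$. At an ordinary vertex, the two actions deterministically follow the two outgoing edges, or the same edge if there is only one. The rewarding pairs are $(t_1,b)$, $(t_2,a)$ and $(t_2,b)$. Finally,

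$$
\delta(t_1,a)=\{u,s_2\},\qquad \delta(u,\cdot)=\{u,t_2\}.
$$

Every vertex of $\Gamma$ has a deterministic path to a goal. So $U=\{u\}$, and there is no dead end. By Theorem 4.5, it remains to show that the disjoint paths exist exactly when some policy is trapped.

*From paths to a policy.* Let $P_1,P_2$ be disjoint simple paths as required. Let $\pi$ follow them, with $\pi(t_1)=a$, and put $X=Q\setminus(P_1\cup P_2)$. In $G(\pi,X)$, the edges with source in $P_1\cup P_2\cup\{u\}$ are the path edges and

$$
t_1\to u,\qquad t_1\to s_2,\qquad u\to u,\qquad u\to t_2.
$$

So no vertex of $P_1\cup P_2$ lies on a cycle. By (P2) these vertices are frozen, and $P_1$ followed by $u$ is a frozen path.

*From a policy to paths.* Let $\pi$ be trapped. A shortest frozen path to $u$ consists of a path $P_1$ from $s_1$ to $t_1$ followed by $u$, and $\pi(t_1)=a$. Frozen states lie on no cycle of $H(\pi)$, so $P_1$ is a simple path of $\Gamma$.

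Let $W$ be the set of states reachable from $s_2$ in $H(\pi)$. It is disjoint from $P_1$, since otherwise $t_1$ would lie on a cycle. In particular $t_1\notin W$. Hence $u\notin W$, and all edges of $H(\pi)$ within $W$ are edges of $\Gamma$.

Suppose that $t_2\notin W$, and take a bottom component of $H(\pi)$ inside $W$. Its vertices are ordinary and so have successors. They therefore lie on cycles and are free. The component is then closed under all edges of $\Gamma$, so it contains $s_1\in P_1$, a contradiction. Hence $W$ contains a path of $\Gamma$ from $s_2$ to $t_2$, and this path is disjoint from $P_1$. ∎

### 4.4 Time Before Convergence

The length bound in Lemma 4.3 makes Theorem 4.5 quantitative.

**Theorem 4.10.** On every learnable $p$-task, and for every initial policy,

$$
\mathbb E N\le n\,(k/p)^{n(n+3)/2+1}\qquad\text{and}\qquad \mathbb E R\le n(n+1)(k/p)^n\;\mathbb E N .
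$$

*Proof.* By Theorem 4.5, there is no dead end and no trapped policy.

**Part 1: Length of a trial.** Divide a trial into blocks of $n$ transitions, the last of which may be shorter. Call a block successful if it ends the trial or contains a transition that is not a revisit. At most $n+1$ blocks are successful.

At the start of a block, fix a simple path from the current state to a goal. With probability at least $\gamma^n$, the agent follows this path until it meets an unvisited state or collects the reward. In either case the block is successful. So, whatever its initial configuration, a trial has expected length at most $n(n+1)\gamma^{-n}$. In particular, all trials are almost surely finite. Only the trials counted by $N$ contain revisits, which gives the second bound.

**Part 2: Number of trials.** Consider a trial whose initial policy $\pi$ is not acyclic. Take an exit $(y,a)$ and a start state $s$ from Lemma 4.4(b). With probability at least $\gamma^{n(n+3)/2+1}$, the trial begins at $s$, follows the chain of Lemma 4.3, and applies $a$ at $y$. The free set then shrinks, by Lemma 4.4(a). By Lemma 4.2 this happens at most $n$ times in a run. Hence $\gamma^{n(n+3)/2+1}\,\mathbb E N\le n$. ∎

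On reducible tasks we can do much better by counting revisits layer by layer.

**Theorem 4.11.** Consider a reducible $p$-task whose largest rank is $d$. For every initial policy,

$$
\mathbb E R\le 2k\min\{\lambda^{n-1},\,n\lambda^{d-1}\}\qquad\text{and}\qquad \mathbb E N\le (k/p)^{2n}.
$$

*Proof.* Let $R_q$ be the number of revisits of $q$, and let $Z_q$ be the number of those that choose $a_q$. Call a revisit of $q$ *primed* if its source configuration already stores $a_q$ at $q$. Let $P_q$ count the primed revisits of $q$.

**Part 1: Many revisits are primed.** We have $\mathbb EZ_q=\mathbb ER_q/k$. The action stored at $q$ changes only at revisits of $q$. So if one revisit of $q$ chooses $a_q$, then the next one in the run, if any, is primed. Thus $Z_q\le P_q+1$, and

$$
\mathbb ER_q\le k\,(1+\mathbb EP_q). \tag{4.1}
$$

**Part 2: Primed revisits cause revisits of smaller rank.** Consider the source configuration of a primed revisit of $q$. The latest transition from $q$ took place in the same trial and used $a_q$. It was not rewarding, so it led to a state $r\in\mathit{next}(q,a_q)$ of smaller rank. Since then the agent has left $r$, so $r$ is in the working memory.

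With probability at least $\gamma$, the present transition again chooses $a_q$ and $r$. The following transition is then a revisit of $r$. Writing $S_i=\sum_{q\in L_i}\mathbb ER_q$, we obtain

$$
\gamma\sum_{q\in L_i}\mathbb EP_q\le S_{i-1}. \tag{4.2}
$$

**Part 3: Summation.** By (4.1) and (4.2), $S_i\le k|L_i|+\lambda S_{i-1}$, where $S_0=0$. The layers increase strictly up to $L_d=Q$, so $|L_{d-j}|\le n-j$. Therefore

$$
\mathbb ER=S_d\le k\sum_{j=0}^{d-1}(n-j)\lambda^j .
$$

Since $\lambda\ge8$, the sum is at most $2n\lambda^{d-1}$. Since $d\le n$, it is also at most $\lambda^{n-1}\sum_{t\ge0}(t+1)\lambda^{-t}\le2\lambda^{n-1}$.

Finally, if $\pi$ is not acyclic, then $G_\pi$ has a path of at most $n$ edges that begins in $Q_0$ and ends at its first repeated state. A trial with initial policy $\pi$ follows this path with probability at least $p^{n+1}$. Hence

$$
\mathbb EN\le p^{-n-1}\,\mathbb ER\le 2k^{2n-1}p^{-2n}\le(k/p)^{2n}.\qquad ∎
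$$

## 5 Examples

We now show that the base $\lambda$ in Theorem 4.11 and the leading term $n^2/2$ in Theorem 4.10 are optimal. Both lower bounds are proved for $C$, so they also hold for $N$ and $R$.

The two families share some structure. There are non-goal states $x_1,\dots,x_m$, and a state $g$ at which every action is rewarding. One action $f$ is called *forward*, and the other $k-1$ actions are called *back* actions. At any $x_j$, a back action leads to $x_1$ with probability $p$ and to $g$ otherwise. We call the first outcome a *reset*.

A back action that does not reset causes the trial to end. So, from any moment in a trial, the probability of at least $i$ further resets is at most $p^i$. Hence

$$
\mathbb E[\text{number of further resets in the trial}\mid\text{past}]\le\frac p{1-p}\le1. \tag{5.1}
$$

In both families, the initial policy assigns a back action to every state.

### 5.1 Reset Tasks

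Let $m=n-1$, and let $x_1$ be the start state. For $j<m$, action $f$ at $x_j$ *advances* to $x_{j+1}$ with probability $p$, and leads to $g$ otherwise. At $x_m$ it always leads to $g$. This task is reducible, with descending action $f$ at every $x_j$.

**Theorem 5.1.** For every $n\ge2$, the reset task satisfies $\mathbb EC\ge\lambda^{n-2}/4$.

*Proof.* We use the notation from the proof of Theorem 4.11. Put $e_j=\mathbb ER_{x_j}$, which is finite by that theorem. Almost surely the run reaches an acyclic policy, and such a policy assigns $f$ to every $x_j$. Hence $Z_{x_m}\ge1$ almost surely, and $e_m\ge k$.

**Part 1: Comparing neighbors.** For $j<m$, call a revisit of $x_j$ *deep* if $x_{j+1}$ is already in the working memory. State $x_{j+1}$ can be entered only from $x_j$. So every revisit of $x_{j+1}$ directly follows a deep revisit of $x_j$, and

$$
e_{j+1}=\gamma\;\mathbb E[\text{number of deep revisits of }x_j]. \tag{5.2}
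$$

Suppose that a deep revisit is the first revisit of $x_j$ in its trial. The only earlier transition from $x_j$ in that trial must have advanced, so this revisit is primed. Since the initial action at $x_j$ is not $f$, we have $P_{x_j}\le Z_{x_j}$. The expected number of such revisits is therefore at most $e_j/k$.

Every other deep revisit follows an earlier revisit of $x_j$ in the same trial. To return to $x_j$, the agent needs a reset followed by $j-1$ consecutive advances through visited states. By (5.1), a revisit of $x_j$ is thus followed by another one in the same trial with conditional probability at most $\gamma^{j-1}$. Altogether,

$$
e_{j+1}\le\gamma\Big(\frac1k+\gamma^{j-1}\Big)e_j=\lambda^{-1}\big(1+k\gamma^{j-1}\big)e_j .
$$

**Part 2: Multiplying the bounds.** We use this inequality for $j\ge2$. For $j=1$, equation (5.2) gives $e_2\le\gamma e_1=k\lambda^{-1}e_1$. Moreover,

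$$
\prod_{j\ge2}\big(1+k\gamma^{j-1}\big)\le\exp\Big(\frac p{1-\gamma}\Big)\le \exp(2/3)<2 .
$$

So $k\le e_m\le2k\lambda^{-(m-1)}e_1$, which gives $e_1\ge\lambda^{n-2}/2$.

A revisit of $x_1$ is the last revisit of $x_1$ in its trial with conditional probability at least $1-p\ge1/2$. Hence $\mathbb EC\ge e_1/2$. ∎

### 5.2 Slippery Tasks

In the second family, the forward action lies on short cycles. The agent therefore loses this action much more easily than it acquires it.

Let $n\ge16$, and put

$$
m=n-2,\qquad \sigma=\lceil\log_2m\rceil,\qquad b=2\sigma+5<m.
$$

Besides $x_1,\dots,x_m$ and $g$, there is a start state $s$. At $s$, action $f$ is rewarding, and all other actions lead to $x_1$. At $x_j$, action $f$ *advances* to $x_{j+1}$ with probability $p$, where $x_{m+1}$ means $s$. Otherwise it *slips* to $x_{\max(j-\sigma,1)}$.

Every action at every $x_j$ has a successor among $x_1,\dots,x_m$, so $U=\{x_1,\dots,x_m\}$. The graph $G[U]$ is strongly connected, and $s\in\mathit{out}(U)$. By Corollary 4.6, the task is learnable.

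**Theorem 5.2.** The slippery task satisfies

$$
\mathbb EC\ge (k/p)^{(m-b)^2/2-2}=(k/p)^{n^2/2-O(n\log n)} .
$$

*Proof.* Part 1 shows that a state with a back action is rarely revisited. Part 2 defines a potential that must become large before convergence. Part 3 bounds its expected increase, and Part 4 concludes.

**Part 1: Returning after a back action.** Suppose that the agent is about to leave $x_l$ for the first time in a trial, and that $x_l$ stores a back action. We claim that

$$
\Pr[x_l\text{ is revisited in this trial}\mid\text{past}]\le\gamma^{\,l-\sigma-2}. \tag{5.3}
$$

The states $x_1,\dots,x_{l-1}$ are already in the working memory. After leaving $x_l$, the agent therefore chooses uniformly random actions until it reaches $x_l$ or $g$.

For a walk with uniformly random actions, let $h_i$ be the probability of getting from $x_i$ to $x_{i+1}$ without using a back action. The first action must be $f$, so $h_i\le1/2$. For $i>\sigma$, conditioning on the first step gives

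$$
h_i=\gamma+\frac{1-p}{k}\,h_{i-\sigma}\cdots h_{i-1}\,h_i\le\gamma+2^{-\sigma-1}h_i\le\gamma+\frac{h_i}{2m}.
$$

Thus $h_i\le\gamma/(1-\frac1{2m})$ for $i>\sigma$. Since $(1-\frac1{2m})^m\ge\frac12$, the probability of getting from $x_1$ to $x_l$ without a back action is

$$
h_1\cdots h_{l-1}\le2\gamma^{\,l-1-\sigma}\le\gamma^{\,l-\sigma-2}.
$$

This bound is trivial when $l-1\le\sigma$. A return to $x_l$ requires a reset followed by such a passage, so (5.3) follows from (5.1).

**Part 2: The potential.** Let $\tau$ be the index of the first trial in which $x_m$ is revisited. Until that revisit, the agent never advances from $x_m$, so $s$ keeps an action that leads into $U$. By (3.1), such a policy is not acyclic. Hence $\tau\le N$, and $\mathbb E\tau<\infty$ by Theorem 4.10.

For $0\le t<\tau$, let $M_t$ be the largest $j\le m$ such that $x_j$ stores $f$ after $t$ trials, or $0$ if there is none. Then $M_0=0$ and $M_t<m$. Set $M_\tau=m$. Define

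$$
\Phi(j)=\prod_{l=b+1}^{j}\gamma^{-(l-b)},
$$

so that $\Phi(j)=1$ for $j\le b$. Put $\eta=\gamma^{\sigma+3}$. By the choice of $b$, each factor of $\Phi$ and the corresponding bound in (5.3) have the same product:

$$
\gamma^{-(l-b)}\cdot\gamma^{\,l-\sigma-2}=\eta. \tag{5.4}
$$

**Part 3: Drift.** Condition on the first $t-1$ trials, and suppose that $\tau\ge t$ and $M_{t-1}=j$. We show that

$$
\mathbb E[\Phi(M_t)-\Phi(j)]\le\frac2\gamma\,\Pr[\text{trial }t\text{ contains a revisit}]. \tag{5.5}
$$

At the start of trial $t$, the states $x_{j+1},\dots,x_m$ store back actions. So if $M_t=i>j$, then each of $x_{j+1},\dots,x_i$ is revisited in this trial. Moreover, for $j<l<i$, state $x_{l+1}$ cannot be entered until the agent has returned to $x_l$. We may therefore apply (5.3) to these states one after another and multiply the bounds.

*Case $j\le b$.* The potential can change only if $x_{b+1}$ is revisited. Condition further on the history up to the first return to $x_{b+1}$. For $i\ge b+1$, the probability that $M_t=i$ is then at most $\prod_{l=b+2}^i\gamma^{\,l-\sigma-2}$. By (5.4), the expected increase is at most

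$$
\gamma^{-1}(1+\eta+\eta^2+\cdots)\le2/\gamma .
$$

This gives (5.5).

*Case $j>b$.* If the trial does not reach $x_j$, then $M_t=j$. Otherwise, condition further on the history up to the first arrival at $x_j$. By (5.3) and (5.4), the outcomes with $M_t>j$ contribute at most

$$
\Phi(j)(\eta+\eta^2+\cdots)\le2\eta\,\Phi(j)\le\tfrac12\gamma^{\sigma+2}\,\Phi(j)
$$

to the expected change.

On the other hand, the agent may slip to $x_{j-\sigma}$, advance $\sigma$ times, choose a back action at $x_j$, and move to $g$. This has probability

$$
(1-p)\,\gamma^\sigma\,(1-1/k)\,(1-p)\ge\gamma^\sigma/8\ge\gamma^{\sigma+2}.
$$

It results in $M_t<j$, so $\Phi(M_t)\le\gamma\,\Phi(j)\le\Phi(j)/4$. This outcome thus contributes at most $-\frac34\gamma^{\sigma+2}\Phi(j)$. The other outcomes with $M_t\le j$ do not increase the potential. So the expected change is negative, and (5.5) holds again.

**Part 4: Summation.** Since $\Phi$ is bounded and $\mathbb E\tau<\infty$, we may sum (5.5) over $t\le\tau$. This gives $\Phi(m)-1\le(2/\gamma)\,\mathbb EC$. As $\Phi(m)=\gamma^{-(m-b)(m-b+1)/2}\ge4$, we conclude that

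$$
\mathbb EC\ge\tfrac38\gamma\,\Phi(m)\ge\gamma^2\,\Phi(m)\ge(k/p)^{(m-b)^2/2-2}.\qquad ∎
$$

## 6 Conclusion and Further Work

The policy of the cycle-detection algorithm can change back and forth, but its set of free states can only shrink. This invariant yields an exact description of the learnable tasks, and a bound on convergence time whose exponent has the optimal leading term. We mention two questions that remain open.

**Trials on Reducible Tasks.** On reducible tasks we determined the exponential base for $C$ and $R$, but not for $N$. Theorems 4.11 and 5.1 place it between $k^2/p$ and $k^2/p^2$. The gap comes from trials that happen to avoid all cycles of a policy that is not acyclic.

**Fading Working Memory.** Ameloot and Van den Bussche also asked what happens when the agent remembers only recently visited states. The proof of Lemma 4.2 still applies in that setting. Lemma 4.3, however, relies on visited states being remembered until the trial ends, so a characterization would need a further idea.
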